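# Scaled limited memory BFGS with six or more pairs is slower than steepest descent in the dimension-free worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled quasi-Newton methods of low storage rebuild their matrix at every iteration from a newly chosen multiple of the identity. We study the cost of this rescaling on strongly convex functions with condition number $\kappa$. With one stored pair and exact line searches, the DFP and BFGS methods halve the error in $O(\kappa)$ iterations for every positive scaling. Our main result is that this guarantee fails for the limited memory BFGS method with $m\ge6$ pairs and either the standard or the Wolkowicz scaling. There is an absolute constant $\omega>0$ such that, for all large $\kappa$, the method needs more than $\kappa^{1+\omega}$ iterations to halve the error of a suitable infinitely differentiable function. The steps in the example are exact and also satisfy the strong Wolfe conditions. The dimension grows with $\kappa$, and $\omega$ is not computed. The rescaling is responsible for the loss: if the scaling is fixed at the reciprocal of the Lipschitz constant of the gradient, then $O(m\kappa)$ Wolfe steps suffice.

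**Keywords:** unconstrained optimization; limited memory BFGS method; memoryless quasi-Newton methods; scaling; worst-case complexity

## 1 Introduction

We consider the large scale problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and strongly convex with condition number $\kappa$. A quasi-Newton method for (1) generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{2}$$

where $g_k=\nabla f(x_k)$ and $H_k$ is built from pairs $s_i=x_{i+1}-x_i$, $y_i=g_{i+1}-g_i$. When storage is limited, $H_{k+1}$ is obtained by updating a matrix $\gamma_kI$ with the last few pairs. Two choices of the scaling are

$$\gamma_k^{\rm S}=\frac{s_k^Ty_k}{y_k^Ty_k},\qquad 
\gamma_k^{\rm W}=\frac{s_k^Ts_k}{s_k^Ty_k}-\sqrt{\Big(\frac{s_k^Ts_k}{s_k^Ty_k}\Big)^2-\frac{s_k^Ts_k}{y_k^Ty_k}}. \tag{3}$$

Arzuka, Abu Bakar and Leong [1] combine the scaling $\gamma^{\rm W}_k$ of Wolkowicz [2] with a single DFP update, which gives their three-term method STCG. The limited memory BFGS method (L-BFGS) of Nocedal [3] and Liu and Nocedal [4] combines the standard scaling $\gamma_k^{\rm S}$ with $m$ BFGS updates.

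Both methods are meant to improve on steepest descent, which halves the error in $O(\kappa)$ iterations in every dimension. Their convergence proofs, however, rest on eigenvalue bounds for $H_k$. The bounds in [1, 4] depend on $n$, and the dimension-free bounds of Gower, Goldfarb and Richtárik [5] involve a power of $\kappa$ that grows with $m$. These results do not tell us whether the methods are even as fast as steepest descent.

For the full BFGS method, Rodomanov [6] and Jin, Jiang and Mokhtari [7] obtained global rates of steepest descent order, with an inexact line search and a suitable initial matrix. On the negative side, Das Gupta *et al.* [8] found examples on which nonlinear conjugate gradient methods do no better than steepest descent over a few iterations. Kuruzov, Dorofeev and Gasnikov [9] proved lower bounds of order $\kappa/m$ for subspace methods with a window of length $m$. Outright failure of BFGS-type methods is known for nonconvex functions (Dai [10], Diao [11]). The closest work to ours is that of Asl and Overton [12], who showed that scaled memoryless BFGS can fail on a nonsmooth convex function. We know of no published lower bound for L-BFGS on smooth strongly convex functions that exceeds the order $\kappa$.

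We ask whether the rescaling used in [1] is safe, and whether it stays safe when more pairs are kept. The table gives our bounds on the number of iterations needed to halve the error, in the worst case over all dimensions. Here $L$ is the Lipschitz constant of the gradient.

| Method | Scaling | Steps | Iterations |
|---|---|---|---|
| One DFP or BFGS update | any positive | exact | $O(\kappa)$ |
| L-BFGS | fixed at $1/L$ | Wolfe | $O(m\kappa)$ |
| L-BFGS | (3) | Wolfe | $O(m\kappa^2)$ |
| L-BFGS, $m\ge6$ | (3) | exact and strong Wolfe | more than $\kappa^{1+\omega}$ |

The last line is the main result, Theorem 4.6. It shows that the missing $O(\kappa)$ bound for L-BFGS cannot be supplied by a better analysis.

Section 2 describes the methods. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Scaled memoryless and limited memory methods

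The direction of STCG is

$$d_{k+1}=-\gamma_kg_{k+1}-\frac{s_k^Tg_{k+1}}{s_k^Ty_k}s_k+\gamma_k\frac{y_k^Tg_{k+1}}{y_k^Ty_k}y_k. \tag{4}$$

The BFGS update with a pair satisfying $s_i^Ty_i>0$ is

$$\mathcal B_i(H)=P_iHP_i^T+\frac{s_is_i^T}{s_i^Ty_i},\qquad P_i=I-\frac{s_iy_i^T}{s_i^Ty_i}. \tag{5}$$

It preserves positive definiteness, and $P_is_i=0$, $y_i^TP_i=0$. L-BFGS uses

$$H_{k+1}=\mathcal B_k\circ\cdots\circ\mathcal B_{\max\{0,k-m+1\}}(\gamma_kI). \tag{6}$$

A step is *exact* if $g_{k+1}^Ts_k=0$. In that case $g_{k+1}^TP_k=g_{k+1}^T$, and the secant equation $H_{k+1}y_k=s_k$ gives the conjugacy condition

$$y_k^Td_{k+1}=0. \tag{7}$$

The *Wolfe conditions*, with $0<c_1<c_2<1$, are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k. \tag{8}$$

The strong Wolfe conditions require in addition $g_{k+1}^Ts_k\le c_2|g_k^Ts_k|$.

We call $\gamma_k=\gamma(s_k,y_k)$ a *self-scaling rule* if $\gamma$ is continuous on $\{s^Ty>0\}$ and

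$$\frac{s^Ty}{2y^Ty}\le\gamma(s,y)\le\frac{s^Ty}{y^Ty}. \tag{9}$$

Both rules in (3) qualify, because $\gamma^{\rm W}_k=\gamma^{\rm S}_k/(1+\sin\angle(s_k,y_k))$.

### 2.1 Algorithm (L-BFGS)

**Algorithm 1**

Step 1. Choose $x_0$ and $m\ge1$. Put $d_0=-g_0$ and $k=0$.

Step 2. If $g_k=0$, stop.

Step 3. Find $\alpha_k>0$ by a line search and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 4. Choose $\gamma_k>0$ and compute $d_{k+1}=-H_{k+1}g_{k+1}$ from (6).

Step 5. Increase $k$ by one and return to Step 2.

## 3 Convergence analysis

**Assumption 1** The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.

Put $\kappa=L/\mu$, $f_*=\min f$ and $\Delta_k=f(x_k)-f_*$. We suppose that $g_k\ne0$, since otherwise the solution has been found. We use the standard inequalities

$$\|g_k\|^2\ge2\mu\Delta_k,\qquad \mu\le\frac{\|y_k\|^2}{s_k^Ty_k}\le L,\qquad \Delta_k-\Delta_{k+1}\ge-g_{k+1}^Ts_k+\frac{\|y_k\|^2}{2L}. \tag{10}$$

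Let $\theta_k$ be the angle between $d_k$ and $-g_k$.

**Lemma 3.1** *Suppose that Assumption 1 holds and that step $k$ is exact. If $d_{k+1}$ is given by (4), or by (6) with $m=1$, then $\cos\theta_{k+1}\ge\cos\theta_k\,\|g_k\|/\|y_k\|$.*

*Proof* Put $c=\cos\angle(s_k,y_k)$ and $\bar c=\cos\angle(g_{k+1},y_k)$. Since $g_{k+1}\perp s_k$, we have $c^2+\bar c^2\le1$ and $c=\cos\theta_k\|g_k\|/\|y_k\|$. For (4), $\cos^2\theta_{k+1}=1-\bar c^2\ge c^2$. For (6), $d_{k+1}=-\gamma_kP_kg_{k+1}$, so $\tan^2\theta_{k+1}=\bar c^2/c^2\le(1-c^2)/c^2$. □

**Theorem 3.2** *Suppose that Assumption 1 holds, $d_0=-g_0$, and all steps are exact. For any positive scalings, both methods of Lemma 3.1 satisfy $\Delta_k\le(1-1/\kappa)^k\Delta_0$.*

*Proof* Put $r_i=\|y_i\|^2/\|g_i\|^2$. By (10), $0\le\Delta_{i+1}/\Delta_i\le1-r_i/\kappa$. By Lemma 3.1, $\prod_{i<k}r_i\ge\cos^{-2}\theta_k\ge1$, so the arithmetic mean of $r_0,\dots,r_{k-1}$ is at least one. Now apply the arithmetic-geometric mean inequality to the numbers $1-r_i/\kappa$. □

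For general $m$ we adapt the determinant argument of Powell [13].

**Lemma 3.3** *Suppose that Assumption 1 holds, and that Algorithm 1 uses Wolfe steps and scalings in $[\gamma_-,\gamma_+]$, where $\gamma_->0$. Normalize the first direction by $H_0=\gamma_-I$. Then*

$$H_k^{-1}\preceq(\gamma_-^{-1}+mL)I,\qquad\prod_{i<k}\alpha_i\ge\Big(\frac{(1-c_2)\gamma_-}{\gamma_+(1+\gamma_-L)}\Big)^k.$$

*Proof* Any composition of the maps (5) has the form $\Psi(H)=WHW^T+C$ with $C\succeq0$. Let $N_k$ be built from $\gamma_-I$ with the same pairs as $H_k$. Then $N_k\preceq H_k\preceq(\gamma_+/\gamma_-)N_k$.

The inverse form of the BFGS update gives

$$\mathcal B_i(H)^{-1}\preceq H^{-1}+\frac{y_iy_i^T}{s_i^Ty_i}.$$

This proves the first claim. It also gives $\det N_k\ge(1+\gamma_-L)^{-\min\{k,m\}}\det N_0$. By the determinant formula for the update and (8),

$$\frac{\det\mathcal B_k(N_k)}{\det N_k}=\frac{s_k^TN_k^{-1}s_k}{s_k^Ty_k}\le\frac{\gamma_+}{\gamma_-}\,\frac{\alpha_k}{1-c_2}.$$

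If $k<m$, then $N_{k+1}=\mathcal B_k(N_k)$. Otherwise let $j=k-m$ be the index of the discarded pair, let $\Psi=\mathcal B_k\circ\cdots\circ\mathcal B_{j+1}$, and put $N=(\gamma_-^{-1}I+y_jy_j^T/s_j^Ty_j)^{-1}$. The matrix $\Psi(\gamma_-I)-\Psi(N)$ has rank at most one, and $\Psi(\gamma_-I)\preceq(1+\gamma_-L)\Psi(N)$. Since $N\preceq\mathcal B_j(\gamma_-I)$,

$$\det N_{k+1}\le(1+\gamma_-L)\det\Psi(N)\le(1+\gamma_-L)\det\mathcal B_k(N_k).$$

Multiplying these inequalities over the iterations proves the second claim. □

**Theorem 3.4** *Under the hypotheses of Lemma 3.3, $\Delta_k\le(1-\rho)^k\Delta_0$ with*

$$\rho=\frac{2c_1(1-c_2)\mu\gamma_-^2}{\gamma_+(1+\gamma_-L)(1+m\gamma_-L)}.$$

*For $\gamma_k\equiv1/L$ this gives $\rho=\frac{c_1(1-c_2)}{(m+1)\kappa}$. For a self-scaling rule it gives $\rho=\frac{2c_1(1-c_2)}{3(m+2)\kappa^2}$.*

*Proof* By (8), (10) and Lemma 3.3,

$$\frac{\Delta_{i+1}}{\Delta_i}\le1-\frac{2c_1\mu\alpha_i}{\gamma_-^{-1}+mL}.$$

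Conclude as in Theorem 3.2. A self-scaling rule takes values in $[1/(2L),1/\mu]$. □

## 4 Worst-case results

We prescribe points, gradients and values, and then interpolate them by the theorem of Taylor, Hendrickx and Glineur [14], as is done in [8, 9]. Prescribing a quasi-Newton orbit in advance is also the method of [10, 11]. Revealing new coordinates during the run is the classical device of Nemirovsky and Yudin [15].

The orbit consists of cycles of five steps, along which the gradient hardly changes.

- Step 0 is long and gives almost all of the decrease.
- Step 1 makes the scaling very large, so that step 2 enters a new coordinate.
- Step 2 stores a pair whose two vectors are nearly orthogonal.
- Step 3 makes the scaling very large again, which magnifies the effect of that pair.
- Step 4 is therefore almost tangent to the level set, and it restores the initial situation.

### 4.1 One cycle

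Let

$$0<\varepsilon\le\tfrac1{10},\qquad\eta=\varepsilon^3,\qquad0<\delta\le\eta^3,\qquad\ell=\delta^{-15}.$$

Let $(\nu,a,e,b)$ and $(v,z,e^*,b^*)$ be biorthogonal systems. Gradients will lie in $X=\operatorname{span}\{\nu,a,e,b\}$, and steps in $\operatorname{span}\{v,z,e^*,b^*\}$. Put $\nu_+=\nu+2\varepsilon a$, and for $c\in X$ put

$$|c|^2=(c^Tv)^2+\ell^{-2}\big((c^Tz)^2+(c^Te^*)^2\big)+\delta^2(c^Tb^*)^2.$$

The cycle has *inputs* $t\in[-2\eta,0]$ and $\vartheta_1,\dots,\vartheta_5\in[\frac14,1]$. It also has *controls*

$$(\xi_2,\xi_3,\zeta)\in Q_M=[-M,M]^2\times[\eta/2,2\eta].$$

Its steps are $s_i=h_i\sigma_i$, where

$$(h_0,\dots,h_5)=(1,\ \delta,\ \delta,\ \delta^{12},\ \eta/30,\ 1).$$

Step 5 will become step 0 of the next cycle. With $y_i=g_{i+1}-g_i$, define

$$K_0(\gamma)=\gamma\big(\ell^{-2}e^*e^{*T}+\delta^2b^*b^{*T}\big),\qquad K_{i+1}(\gamma)=\mathcal B_i(K_i(\gamma)),\qquad\gamma_i=\vartheta_i\frac{s_i^Ty_i}{|y_i|^2}.$$

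Put $A=(1-t)/\eta$ and begin with

$$\begin{gathered}g_0=(1-\eta)\nu+ta,\qquad g_1=\nu+a,\qquad g_2=\nu+Aa-\delta e,\\ \sigma_0=-v+z,\qquad\sigma_1=-v+z/A.\end{gathered} \tag{11}$$

Then $g_1^T\sigma_0=g_2^T\sigma_1=y_0^T\sigma_1=0$.

For $i=2,\dots,5$, let $\sigma_i$ be the positive multiple of $-K_i(\gamma_{i-1})g_i$ normalized by $\nu^T\sigma_i=-1$, or by $\nu_+^T\sigma_5=-1$ when $i=5$. Determine $g_{i+1}\in X$ from $g_{i+1}^T\sigma_i=0$ and the conditions

$$\begin{aligned}
&y_2^Tv=\xi_2h_2,\qquad y_2^Tb^*=1,\qquad y_2^T\sigma_1=-\delta^2;\\
&y_3^Tv=\xi_3h_3,\qquad y_3^Tb^*=0,\qquad y_3^T\sigma_2=(1+\zeta\,e^T\sigma_2)\,y_2^T\sigma_2;\\
&g_5=(1-\eta)\nu_++t_+e\ \text{ for some }t_+\in\mathbb R;\qquad g_6\in\nu_++\mathbb Re.
\end{aligned} \tag{12}$$

Finally, let

$$\mathcal P=\operatorname{span}\{K_5(\gamma_4)g_5,\ K_5(\gamma_5)g_6\},$$

let $(v_+,z_+)$ be the basis of $\mathcal P$ biorthogonal to $(\nu_+,e)$, and put

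$$F(\xi_2,\xi_3,\zeta)=\big(y_2^Tv_+/h_2,\ \ y_3^Tv_+/h_3,\ \ \zeta\,e^T\sigma_5\big). \tag{13}$$

A fixed point of $F$ will allow the cycle to be repeated.

**Lemma 4.1** *For every $\varepsilon$ there is $M>0$ such that the following holds for all sufficiently small $\delta$, all inputs and all controls in $Q_M$. The objects above exist and are unique, $s_i^Ty_i>0$ for $0\le i\le5$, and:*

(i) *$F(\xi_2,\xi_3,\zeta)\in Q_M$, $t_+\in[-2\eta,0]$, and $(\nu_+,e,y_2,y_3)$ is a basis of $X$.*

(ii) *$|g_k^T\sigma_i+1|\le2\eta$ for $0\le k\le i\le4$, and $g_k^T\sigma_i\ge-\eta^2$ for $0\le i<k\le4$.*

(iii) *$1-\eta\le g_k^Tv\le1+\eta^2$ and $|g_k^Tz_+|\le\eta^2$ for $0\le k\le4$, and $g_k^Tz\ge1$ for $1\le k\le4$.*

(iv) *$|\nu^Tz_+|\le\eta^2$, $|a^Tz_+|\le\eta^2$ and $|b^Tz_+|\le\delta\ell$.*

(v) *$|a^T\sigma_i|\le1$ and $|b^T\sigma_i|\le\delta\ell$ for $i\le4$; $|e^T\sigma_i|\le1$ for $i\le3$; and $|e^T\sigma_4|\le3/\eta$.*

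(vi) *$|y_i|^2\le\eta^2h_i$ for $i=1,2,3$.*

*Proof* Fix $\varepsilon$ and $M$, and let $\delta\to0$. All estimates are uniform in the inputs and controls. The notation $\asymp$ means positive and of the stated order. We write $G_i=h_i/y_i^T\sigma_i$, so that the last term of $\mathcal B_i$ is $G_i\sigma_i\sigma_i^T$. As in (7), $y_i^T\sigma_{i+1}=0$ throughout.

*Step 2.* The matrix $P_0$ fixes $e^*$ and $b^*$. Moreover $P_1\sigma_0=(A-1)v$, $P_1b^*=b^*$, and $w:=P_1e^*=e^*+G_1\sigma_1$, where $G_1\asymp\delta$. Hence, with $G=(A-1)^2G_0\ge1$,

$$K_2(\gamma)=Gvv^T+G_1\sigma_1\sigma_1^T+\gamma\ell^{-2}ww^T+\gamma\delta^2b^*b^{*T}.$$

We have $\gamma_1\asymp\delta\ell^2$ and $K_2(\gamma_1)g_2=Gv-\gamma_1\ell^{-2}\delta w$. Thus $\sigma_2$ is a positive multiple of $-v+\lambda_0w$ with $\lambda_0\asymp\delta^2$, and

$$\lambda:=e^T\sigma_2\asymp\delta^2,\qquad a^T\sigma_2=O(\delta^3),\qquad b^T\sigma_2=0.$$

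Since $v,\sigma_1,\sigma_2,b^*$ are independent, (12) determines $y_2$. We obtain

$$y_2^T\sigma_2=-g_2^T\sigma_2\to1,\qquad y_2=O(\delta)\nu+O(\delta)a+O(\delta^{-2})e+b. \tag{14}$$

In particular $|y_2|\asymp\delta$ and $\gamma_2\asymp\delta^{-1}$.

*Step 3.* From $P_2\sigma_2=0$ we get $P_2w=P_2v/\lambda_0$. Therefore

$$K_3(\gamma)=\mathcal B_2\big(G(\gamma)vv^T+G_1\sigma_1\sigma_1^T+\gamma\delta^2b^*b^{*T}\big),$$

where $G(\gamma)=G+\gamma(\ell\lambda_0)^{-2}=G+O(\gamma\delta^{26})$. It follows that

$$\begin{aligned}-K_3(\gamma_2)g_3&=P_2\big(-G(\gamma_2)(1+\xi_2\delta)v+G_1\delta^2\sigma_1-\gamma_2\delta^2b^*\big)\\&=-(G+o(1))v+G_1\delta^2\sigma_1+O(\delta)\sigma_2+O(\delta)b^*.\end{aligned}$$

So $a^T\sigma_3\asymp\delta^3$, $e^T\sigma_3=O(\delta^3)$, and $g_3^T\sigma_3=g_2^T\sigma_3\to-1$.

Write $y_3=\xi_3h_3\nu+Ya+Y'e$. The two remaining conditions on $y_3$ read

$$Y\,a^T\sigma_3+Y'e^T\sigma_3=1+o(1),\qquad Y\,a^T\sigma_2+Y'\lambda=1+o(1).$$

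In the unknowns $\delta^3Y$ and $\delta^2Y'$, this system has a bounded matrix with diagonal entries $\asymp1$ and upper right entry $O(\delta)$. Hence $Y\asymp\delta^{-3}$ and $Y'=O(\delta^{-2})$. This gives $|y_3|\asymp\delta^{12}$ and $\gamma_3\asymp\delta^{-12}$.

*A change of basis.* The vectors $\nu,e,y_2,y_3$ form a basis of $X$, and from now on all orders of magnitude refer to it. In this basis

$$a=O(\delta),\qquad b=O(\delta^{-2}),\qquad g_2=\nu+O(\delta),\qquad\nu_+=\nu+O(\delta). \tag{15}$$

For a vector $u$ in the step space, write $[u]=(\nu^Tu,\,e^Tu,\,y_2^Tu,\,y_3^Tu)$. Put

$$\tilde v=P_3P_2v,\qquad\tilde\sigma_1=P_3P_2\sigma_1,\qquad\tilde b=P_3P_2b^*,\qquad\tilde\sigma_2=P_3\sigma_2.$$

The first three are orthogonal to both $y_2$ and $y_3$, because $y_2^T\sigma_3=0$. The preceding estimates and $y_3^TP_2\sigma_1=(1+o(1))Y/A$ give

$$[\tilde v]\to(1,0,0,0),\quad\tfrac AY[\tilde\sigma_1]\to(1,0,0,0),\quad[\tilde\sigma_2]\to(0,0,1,0),\quad[\sigma_3]\to(-1,0,0,1).$$

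By (12),

$$\tilde b=b^*-\frac{\sigma_2}{y_2^T\sigma_2}+(1+\zeta\lambda)\frac{\sigma_3}{y_3^T\sigma_3}.$$

Thus $e^T\tilde b=-\lambda(1+o(1))$ and $g_2^T\tilde b=g_4^T\tilde b=-\zeta\lambda$. By (15), $[\tilde b]/\lambda\to-(\zeta,1,0,0)$.

*Step 4.* We have

$$K_4(\gamma)=G(\gamma)\tilde v\tilde v^T+G_1\tilde\sigma_1\tilde\sigma_1^T+\gamma\delta^2\tilde b\tilde b^T+G_2\tilde\sigma_2\tilde\sigma_2^T+G_3\sigma_3\sigma_3^T. \tag{16}$$

For $\gamma=O(\delta^{-12})$, the five terms have orders $1$, $\delta^{-5}$, $\gamma\delta^6$, $\delta$ and $\delta^{12}$. The vector $g_4=g_2+y_2+y_3$ is bounded, and $g_4^T\tilde b/\lambda=-\zeta$. Hence the third term, of order $\delta^{-6}$, dominates $K_4(\gamma_3)g_4$. Only the fourth term contributes to the product with $y_2$. Therefore

$$[\sigma_4]\to(-1,-1/\zeta,0,0),\qquad y_2^T\sigma_4=O(\delta^7). \tag{17}$$

The condition $g_5^T\sigma_4=0$ now gives $t_+\to-(1-\eta)\zeta$. Consequently

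$$y_4\to-\eta\nu-(1-\eta)\zeta e-y_2-y_3,\qquad y_4^T\sigma_4\to1.$$

So $P_4$ has a finite limit, and

$$[P_4\tilde v],\ \tfrac AY[P_4\tilde\sigma_1]\ \to\ (1-\eta,-\eta/\zeta,0,0). \tag{18}$$

*Step 5.* Since $y_4^Tv\to-\eta$, we have $\gamma_4=O(1)$. The second term of (16) therefore dominates $K_5(\gamma_4)g_5$, and (18) yields

$$e^T\sigma_5\to\frac{\eta}{(1-\eta)\zeta}.$$

The last component of $F$ thus tends to $\eta/(1-\eta)$, which lies in $(\eta/2,2\eta)$. Also $g_6=\nu_++e/e^T\sigma_5$, $s_5^Ty_5\to1$ and $y_5^Tv=\eta$, so $\gamma_5=O(1)$.

*The plane $\mathcal P$.* The vectors $g_5,g_6$ form a basis of $\Pi=\operatorname{span}\{\nu_+,e\}$, and their limits are independent. Define a linear map $\Phi$ on $\Pi$ by $\Phi g_5=K_5(\gamma_4)g_5$ and $\Phi g_6=K_5(\gamma_5)g_6$. Its range is $\mathcal P$, and $\Phi=K_5(0)+O(\delta^6)$ by (16). For $c\in\Pi$,

$$c^TK_5(0)c\ge(c^TP_4\tilde v)^2+G_4(c^T\sigma_4)^2.$$

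By (17) and (18), the right side tends to a positive definite form on $\Pi$ that depends only on $\eta$ and $\zeta$. Hence the map $c\mapsto(\nu_+^T\Phi c,\,e^T\Phi c)$ is invertible for small $\delta$. It follows that $v_+$ and $z_+$ exist. They are combinations of $\Phi g_5$ and $\Phi g_6$ with coefficients bounded in terms of $\varepsilon$ alone.

Let $c\in\{g_5,g_6\}$. Using $y_3^T\sigma_4=0$, (16) and (17), we find

$$y_3^T\Phi c=h_3\,c^TP_4\sigma_3,\qquad y_2^T\Phi c=h_2\,c^TP_4\tilde\sigma_2+O(\delta^7\cdot\delta^{-5}).$$

The limits of $c^TP_4\sigma_3$ and $c^TP_4\tilde\sigma_2$ depend only on $\eta$ and $\zeta$. So there is $M_0$, depending on $\varepsilon$ but not on $M$, such that for small $\delta$

$$|y_i^Tv_+|\le M_0h_i,\qquad|y_i^Tz_+|\le M_0h_i\qquad(i=2,3).$$

Choose $M=M_0$. Together with (15) and the limit of $t_+$, this proves (i). It also shows that $[z_+]\to(0,1,0,0)$.

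*The remaining claims.* For $i\le1$, the first part of (ii) follows from (11). For $2\le i\le4$, we have $g_0^T\sigma_i\to-(1-\eta)$ and $g_k^T\sigma_i\to-1$ when $1\le k\le i$.

The products in the second part of (ii) vanish when $k=i+1$. The others are

$$g_2^T\sigma_0=A-1,\quad g_3^T\sigma_0\to A-1,\quad g_3^T\sigma_1=-\delta^2,\quad g_4^T\sigma_0,\ g_4^T\sigma_1\to+\infty,\quad g_4^T\sigma_2\to1.$$

Claims (iii)–(v) follow from (11), (12), (14), (15), $Y>0$, and the limits of $[\sigma_2]$, $[\sigma_3]$, $[\sigma_4]$ and $[z_+]$, the first of which is $(-1,0,1,1)$. Finally, $|y_1|=O(\ell^{-1})$, $|y_2|=O(h_2)$ and $|y_3|=O(h_3)$, which gives (vi). □

**Lemma 4.2** *There is an absolute constant $r$ such that, for all sufficiently small $\varepsilon$, the conclusions of Lemma 4.1 hold with $\delta=\varepsilon^r$ and some $M>0$.*

*Proof* In the two biorthogonal bases, the cycle is defined by finitely many rational operations on $\varepsilon$, $\delta$, the inputs and the controls. Consider the pairs $(\varepsilon,\delta)$ for which some $M>0$ makes the conclusions true for all inputs and controls. By the Tarski–Seidenberg theorem, these pairs form a semialgebraic set.

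Let $\delta_0(\varepsilon)$ be the supremum of those $\bar\delta\le\eta^3$ for which this set contains $\{\varepsilon\}\times(0,\bar\delta)$. The function $\delta_0$ is semialgebraic, and it is positive by Lemma 4.1. A semialgebraic function of one variable is bounded by a power of that variable near infinity [16, Section 2.6]. Applied to $x\mapsto1/\delta_0(1/x)$, this gives $\delta_0(\varepsilon)>\varepsilon^r$ for some $r$ and all small $\varepsilon$. □

### 4.2 The orbit

From now on $\varepsilon$ is small, $\delta=\varepsilon^r$, and $C$ denotes absolute constants. Put

$$\Omega=\ell^2/\eta,\qquad T=\lfloor\varepsilon\Omega/4\rfloor=\lfloor\ell^2/(4\varepsilon^2)\rfloor.$$

Let $v,u_0,\dots,u_T,\bar u_0,\dots,\bar u_{T-1}$ be an orthonormal basis of $\mathbb R^{2T+2}$, and define

$$a_p=u_p/\ell,\qquad\nu_p=v+2\varepsilon\sum_{q<p}a_q,$$

$$W_p=\operatorname{span}\{v,u_0,\dots,u_p,\bar u_0,\dots,\bar u_{p-1}\},\qquad U_p=\operatorname{span}\{u_{p+1},\bar u_p\}.$$

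Then $1\le\|\nu_p\|^2\le2$ for $p\le T$. We index the orbit from $-2$, so that cycle $p$ consists of the steps $5p,\dots,5p+4$. With $B=\ell+1-\eta$, the first two steps are given by

$$\begin{gathered}g_{-2}=u_0-v/B,\qquad g_{-1}=u_0+Bv,\qquad g_0=(1-\eta)v,\\ s_{-2}=-\Omega g_{-2},\qquad s_{-1}=-\Omega u_0.\end{gathered} \tag{19}$$

**Lemma 4.3** *For every self-scaling rule, (19) can be continued by $T$ cycles so that the following holds for every $m\ge6$. Each $s_k$ is a positive multiple of the direction that Algorithm 1 computes from the preceding data, and $g_{k+1}^Ts_k=0$. Cycle $p$ uses*

$$(\nu,a,e,b)=(\nu_p,\,a_p,\,a_{p+1},\,\delta\bar u_p),\qquad(v,z,e^*,b^*)=(v,\,z_p,\,\ell u_{p+1},\,\bar u_p/\delta),$$

*where $z_0=\ell u_0$ and $z_{p+1}$ is the vector $z_+$ of cycle $p$.*

*Proof* We show by induction that three statements hold at index $5p$.

(a) All earlier steps and gradients lie in $W_p$. So does $z_p$, and $\nu_p^Tz_p=0$, $a_p^Tz_p=1$.

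(b) The gradient is $(1-\eta)\nu_p+ta_p$ with $t\in[-2\eta,0]$, and the direction is a positive multiple of $-v+z_p$.

(c) After the step $-v+z_p$, with new gradient $\nu_p+a_p$, the direction lies in $\operatorname{span}\{v,z_p\}$.

For $p=0$ all data lie in the plane $W_0$, and hence so do the directions. In a plane, (7) and descent determine the direction up to a positive factor. Both steps in (19) are exact, and

$$y_{-2}^Ts_{-1}=0,\qquad y_{-1}^T(-v+z_0)=0.$$

Since $s_{-1}$ and $-v+z_0$ are descent directions, (a)–(c) hold.

Assume (a)–(c) for some $p<T$, and use the local indices of Section 4.1. By (c), (7) and descent, steps 0 and 1 may be taken as in (11). We claim that

$$H_ic=K_i(\gamma_{i-1})c\qquad(c\in X,\ 2\le i\le6). \tag{20}$$

Since $m\ge6$, the pairs $0,\dots,i-1$ are all stored. Thus $H_i=\mathcal B_{i-1}\circ\cdots\circ\mathcal B_0(H)$, where $H$ is obtained from $\gamma_{i-1}I$ by updates with pairs in $W_p$. On $U_p$, both $H$ and $K_0(\gamma_{i-1})$ act as multiplication by $\gamma_{i-1}$.

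The vector $P_0^T\cdots P_{i-1}^Tc$ lies in $X$. It is orthogonal to $\sigma_0$ and $\sigma_1$, because $P_0\sigma_0=0$, $P_0\sigma_1=\sigma_1$ and $P_1\sigma_1=0$. It therefore lies in $\operatorname{span}\{e,b\}=U_p$. This proves (20).

On $X$ we have $|c|^2\le\|c\|^2\le2|c|^2$. By (9), the scalings produced by the rule correspond to inputs $\vartheta_i\in[\frac14,1]$. These inputs are determined one after another and depend continuously on the controls. Hence (13) is a continuous map of $Q_M$ into itself. By Brouwer's theorem it has a fixed point, which we take as the controls of cycle $p$.

At the fixed point, $v_+$ and $v$ have the same products with $\nu_+,e,y_2,y_3$. Thus $v_+=v$, and $\mathcal P=\operatorname{span}\{v,z_+\}$. Also $e^T\sigma_5=1$, so $s_5=-v+z_+$ and $g_6=\nu_++e$. By (20), the direction at local index 6 is $-P_5K_5(\gamma_5)g_6$, which lies in $\mathcal P$. Since $\nu_+=\nu_{p+1}$ and $e=a_{p+1}$, this proves (a)–(c) for $p+1$. □

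We call step $i\ge0$ *long* if $5$ divides $i$, and *short* otherwise. Extend $h_i$ periodically. Put $x_0=0$ and $f_0=0$, and define values $f_i$ and weights $w_i$ by

$$(f_i-f_{i+1},\ w_i)=\begin{cases}(1-\varepsilon,\ \varepsilon)&\text{for a long step},\\(h_i/2,\ h_i)&\text{for a short step}.\end{cases}$$

Write

$$R_{jk}=f_j-f_k-g_k^T(x_j-x_k),$$

and let $S_{jk}$ be the total weight of the steps between $x_j$ and $x_k$.

**Lemma 4.4** *For $0\le j,k\le5T$,*

$$R_{jk}\ge\tfrac14S_{jk},\qquad\|g_j-g_k\|^2\le C\eta S_{jk},\qquad\|x_j-x_k\|^2\le C\Omega S_{jk}.$$

*Proof* References (ii)–(vi) are to Lemma 4.1. Let $q=\lfloor k/5\rfloor$.

*The case $j>k$.* For $p>q$, the gradient $g_k$ is orthogonal to $U_p$. So for any $u$ in the step space of cycle $p$,

$$g_k^Tu=(\nu_p^Tu)\,g_k^Tv+(a_p^Tu)\,g_k^Tz_p.$$

Taking $u=z_{p+1}$ and using (iii) and (iv), we get $|g_k^Tz_p|\le2\eta^2$ for all $p>q$ by induction. Taking $u=\sigma_i$, and using (ii) within cycle $q$, we obtain

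$$|g_k^T\sigma_i+1|\le2\eta\qquad(i\ge k). \tag{21}$$

Each term of

$$R_{jk}=\sum_{i=k}^{j-1}(f_{i+1}-f_i-g_k^Ts_i)$$

is therefore at least $\varepsilon-2\eta$ for a long step and $(\frac12-2\eta)h_i$ for a short one. Both bounds exceed $w_i/4$.

*The case $j<k$.* Now

$$R_{jk}=\sum_{i=j}^{k-1}(f_i-f_{i+1}+g_k^Ts_i).$$

Group each long step in this range with the short steps of the range that immediately precede it. Consider the group whose long step belongs to cycle $p\le q$. Its steps lie in $W_p$, and the projection of $g_k$ on $W_p$ is $\psi\nu_p+\tau a_p$ with $\psi=g_k^Tv$. Here $\tau=2\varepsilon\psi$ if $p<q$, and $\tau\ge1$ if $p=q$, by (iii).

The long step contributes $1-\varepsilon-\psi+\tau\ge\tau-\varepsilon-\eta^2$. By (v), the short steps satisfy

$$\sum|\psi\nu_p^Ts_i|\le\eta/2,\qquad\sum|a_p^Ts_i|\le\tfrac1{10}+3\delta\le\tfrac19.$$

So the group contributes at least $\frac89\tau-\varepsilon-\eta\ge\frac34\varepsilon$, while its weight is at most $2\varepsilon$.

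There remain the short steps immediately before $x_k$. If $k\ne5q$, each contributes at least $(\frac12-\eta^2)h_i$, by (ii). If $k=5q$, the last one contributes $h_4/2$, and by (v) the others together contribute at least $-6\delta$. Since $\delta\le\eta^3$, the total is again at least a quarter of their weight.

*The gradients.* By (11) and (vi),

$$\|g_k-\nu_q\|\le2\eta. \tag{22}$$

Also $\|\nu_p-\nu_q\|^2\le\eta^2|p-q|$. If the range contains $J\ge1$ long steps, then $\|g_j-g_k\|^2\le C\eta^2J\le C\eta S_{jk}$. Otherwise it consists of at most four short steps. Each of these satisfies $\|y_i\|^2\le C\eta h_i$, by (vi) or, for step 4, by (22).

*The points.* Put $U_{-1}=\mathbb Ru_0$. By (iv) and induction, $|v^Tz_p|\le1$, and for $p'<p$ the component of $z_p$ in $U_{p'}$ has norm at most $2^{p'-p+2}\ell$. By (v), $\|\sigma_i\|\le C\ell$ for the first four steps of a cycle, and $\|s_i\|\le C\ell$ for the last. Hence $\|s_i\|^2\le C\Omega h_i$ for every short step. This settles the ranges without a long step.

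A range with $J\ge1$ long steps meets at most $J+1$ cycles. Its displacement has $v$-component $O(J)$. Its component in $U_p$ has norm at most $C\ell\,2^{-d}$, where $d$ is the distance from $p$ to the indices of those cycles. Since $J\le\varepsilon\Omega$ and $\ell^2\le\varepsilon\Omega$,

$$\|x_j-x_k\|^2\le C(J^2+J\ell^2)\le CJ\varepsilon\Omega\le C\Omega S_{jk}.\qquad\square$$

### 4.3 The lower bound

**Lemma 4.5** *Let $L\ge16\mu>0$. Suppose that finitely many triples $(x_k,g_k,f_k)$, with distinct $x_k$, satisfy*

$$R_{jk}\ge2\mu\|x_j-x_k\|^2+\frac2L\|g_j-g_k\|^2\qquad\text{for all }j,k. \tag{23}$$

*Then some $f\in C^\infty$ satisfying Assumption 1 has $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

*Proof* By [14, Theorem 4], a $\mu'$-strongly convex interpolant with $L'$-Lipschitz gradient exists if and only if, for all $j,k$,

$$R_{jk}\ge\frac{\frac1{L'}\|g_j-g_k\|^2+\mu'\|x_j-x_k\|^2-\frac{2\mu'}{L'}(g_j-g_k)^T(x_j-x_k)}{2(1-\mu'/L')}.$$

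Take $\mu'=2\mu$ and $L'=L/2$. By the Cauchy–Schwarz inequality, the right side is at most the right side of (23) divided by $2(1-\sqrt{\mu'/L'})\ge1$. So such an interpolant exists.

Mollifying it preserves $\mu'$ and $L'$, and changes the values and gradients at the $x_k$ by arbitrarily small amounts. Correct these errors by affine functions multiplied by fixed smooth cutoffs with disjoint supports. The correction is arbitrarily small in $C^2$, so the Hessian stays between $\mu I$ and $LI$. □

**Theorem 4.6** *There are absolute constants $\omega>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and fix a self-scaling rule, for instance either rule in (3). Then there are a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 1 with $L/\mu=\kappa$, and a starting point such that, for every $m\ge6$, Algorithm 1 with exact line searches satisfies*

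$$f(x_k)-f_*>\tfrac12\big(f(x_0)-f_*\big)\qquad\text{for all }k\le\kappa^{1+\omega}.$$

*All of these steps satisfy the strong Wolfe conditions for every $c_1\le0.49$ and every $c_2$.*

*Proof* Take the orbit above, still indexed from $-2$. Put $f_{-1}=\Omega/2$ and $f_{-2}=\Omega$, and add the triple

$$x_*=-\Omega(4v+2u_0),\qquad g_*=0,\qquad f_*=-2\Omega.$$

Call $k$ *inner* if $0\le k\le5T$. For inner $k$, Lemma 4.4 and (22) give

$$\|x_k\|+|f_k|\le C\varepsilon\Omega,\qquad\|g_k\|\le2,\qquad|g_k^Tv-1|+|g_k^Tu_0|\le5\eta.$$

Since $g_{-1}=g_0+\ell g_1$, (21) and $g_1^Ts_0=0$ also give $g_{-1}^Tx_k\le0$. From (19) we then obtain the following lower bounds for $R_{jk}/\Omega$, each up to an error $O(\varepsilon)$.

| | $j=-2$ | $j=-1$ | $j$ inner | $j=*$ |
|---|---|---|---|---|
| $k=-2$ | – | $1/2$ | $1$ | $1$ |
| $k=-1$ | $1/2$ | – | $1/2$ | $1/2$ |
| $k$ inner | $1$ | $1/2$ | – | $2$ |
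| $k=*$ | $3$ | $5/2$ | $2$ | – |

For these pairs, $\|x_j-x_k\|^2\le C\Omega^2$ and $\|g_j-g_k\|^2\le C\ell^2=C\eta\Omega$. Pairs of inner indices are covered by Lemma 4.4. Hence, for small $\varepsilon$, (23) holds with

$$\mu=\frac1{C_0\Omega},\qquad L=C_0\eta,\qquad\kappa=C_0^2\ell^2,$$

where $C_0$ is a large absolute constant. The points are distinct, because $R_{jk}+R_{kj}>0$ for $j\ne k$.

Let $f$ be given by Lemma 4.5. Its minimizer is $x_*$. By Lemma 4.3 and strict convexity, Algorithm 1 with exact line searches, started at $x_{-2}$, follows the orbit for $5T+2$ steps. The initial error is $3\Omega$, and the error at every one of these iterates is at least $(2-C\varepsilon)\Omega>\frac32\Omega$.

By (19), (21) and the choice of the values, each step decreases $f$ by at least $0.49|g_k^Ts_k|$. Since $g_{k+1}^Ts_k=0$, the strong Wolfe conditions hold.

Finally, $\ell=\varepsilon^{-15r}$, so every large $\kappa$ arises from some small $\varepsilon$, and

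$$5T\ge\ell^2/\varepsilon^2=(\kappa/C_0^2)^{1+1/(15r)}.$$

The theorem follows with $\omega=1/(16r)$, after renumbering the iterates from zero. □

## 5 Conclusion

With exact line searches, the scaled memoryless DFP direction of [1] halves the error of every function satisfying Assumption 1 within $\lceil\kappa\ln2\rceil$ iterations. L-BFGS with the same scaling, or with the standard one, and with at least six pairs can need more than $\kappa^{1+\omega}$ iterations. Thus, for fixed $m\ge6$ and Wolfe steps with $c_1\le0.49$, the dimension-free complexity exponent of L-BFGS is greater than one and at most two. Fixing the scaling at $1/L$ restores a bound that is linear in $\kappa$.

The lower bound has limits. The constant $\omega$ produced by the proof is small and has not been computed. The dimension is comparable to the length of the constructed orbit. The line search returns the exact minimizer, so the result restricts every analysis that covers all strong Wolfe steps, but it does not describe a particular line search code. The exact exponent, the cases $2\le m\le5$, and the DFP method with several pairs are not settled here.
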